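# ON THE VALUE OF A SECOND GRADIENT QUERY FOR DYNAMIC REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online convex optimization over a polytope with smooth and strongly convex costs. Methods such as Online Multiple Mirror Descent query several gradients per round to bound the dynamic regret by the squared path length $S_T$ of the minimizers. That bound requires interior minimizers, and in that case one query already gives the same order. We ask when an additional query is necessary, and find that the answer is a sharp threshold in the condition number. When minimizers may touch the boundary, two queries always attain the full-information rate $T^{1/3}S_T^{2/3}$. Below a critical condition number, determined by how the facets of the polytope meet, the gradient at the submitted decision suffices for this rate. Above it, the best rate with that gradient alone is $\sqrt{TS_T}$. On the probability simplex in $\mathbb R^d$, the critical condition number is exactly $d/(d-2)$, and at this value the minimax rate is a third one, $T^{2/5}S_T^{3/5}$.

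## 1 INTRODUCTION

Online optimization models a system that must be operated while its objective changes. Sometimes the operator has a model of the objective and can differentiate it anywhere. In other applications, such as feedback-based control of networks (Bernstein et al., 2018), information comes from measurements at the current operating point. This work concerns the difference between the two situations.

In round $t=1,\dots,T$, a learner submits $x_t$ from a convex set $\mathcal X$, and an adversary then chooses a cost $f_t$ with minimizer $x_t^*\in\mathcal X$. The *dynamic regret* is
$$\mathrm{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).$$
It is usually bounded through the *path length* or the *squared path length*,
$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2 .$$

For smooth and strongly convex costs, one gradient step per round gives $O(1+C_T)$ (Mokhtari et al., 2016). Zhang et al. (2017) take several steps per round and obtain $O(1+S_T)$ when the minimizers are interior. The paper *On the Dynamic Regret of Online Multiple Mirror Descent*, cited below as [OMMD], carries this approach to mirror descent, with the probability simplex as its main example.

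These results do not show that the extra queries are needed. If the minimizers are interior, one query also gives $O(1+S_T)$ (Chang & Shahrampour, 2020). If they are not, which is common on the simplex, the guarantee that these analyses provide in terms of $T$ and $S_T$ is $O(1+\sqrt{TS_T})$, for any number of queries. We therefore ask: *for which problems does a second gradient query improve the order of the dynamic regret?*

We show that every polytope has a critical condition number $\kappa^*$. A second query changes only constants when the condition number $\kappa$ of the costs is below $\kappa^*$. It changes the exponent of $T$ when $\kappa>\kappa^*$. For the simplex in $\mathbb R^d$, $d\ge3$, we also settle the critical case. Under a budget $S_T\le S$, the minimax regret with one query is of order
$$\begin{cases}T^{1/3}S^{2/3},&\kappa<d/(d-2),\\ T^{2/5}S^{3/5},&\kappa=d/(d-2),\\ T^{1/2}S^{1/2},&\kappa>d/(d-2).\end{cases}\tag{1}$$
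With two or more queries it is of order $T^{1/3}S^{2/3}$ for every $\kappa$.

## 2 ONLINE FACE DESCENT

This section fixes the model, defines the critical condition number, and presents a one-query algorithm.

### 2.1 PRELIMINARIES

Let $\mathcal X$ be a polytope of dimension at least two. We work in its affine hull, with a Euclidean norm, and write $\Pi_F$ for the projection onto $F$. The costs are $\lambda$-strongly convex and $L$-smooth on this space, and $\|\nabla f_t(x_t^*)\|\le G$ for a constant $G>0$. Put
$$\kappa=\frac L\lambda,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \alpha=\frac2{L+\lambda}.$$

*Definition 1*: An *$M$-query algorithm* observes the value and gradient of $f_t$ at $x_t$, and then at $M-1$ further points of its choice. For $M=\infty$ it observes all of $f_t$. Let $\mathcal R_M(T,S)$ be the minimax expected dynamic regret of possibly randomized $M$-query algorithms against adversaries that ensure $S_T\le S$.

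As in [OMMD], the first query is made at $x_t$, and the adversary moves after the learner. Constants in $O,\Omega,\Theta$ depend only on $\mathcal X,\lambda,L,G$. Bounds on $\mathcal R_M$ hold uniformly over $1\le S\le T$ once $T$ exceeds such a constant.

Let $F_1,\dots,F_m$ be the facets of $\mathcal X$. Write $F_J=\bigcap_{j\in J}F_j$, with $F_\emptyset=\mathcal X$.

*Definition 2*: For nonempty $J$ with $F_J\neq\emptyset$, let
$$\sigma_J=\inf_{p\notin F_J}\frac{\max_{j\in J}\operatorname{dist}(p,F_j)}{\operatorname{dist}(p,F_J)},$$
where $p$ ranges over the whole space. Let $\sigma=\min_J\sigma_J$. The *critical condition number* of $\mathcal X$ is
$$\kappa^*=\frac{1+\sigma}{1-\sigma}.$$

We have $0<\sigma\le1$ (App. A), and $\kappa<\kappa^*$ is equivalent to $\rho<\sigma$. We also fix $h_0>0$ so small that any facets lying within $2h_0$ of one point have a common point.

### 2.2 ONLINE CONVEX OPTIMIZATION WITH FACE DESCENT

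Call round $t$ *safe* if $x_t$ lies on every facet that contains $x_t^*$. The regret of a safe round is quadratic in $\|x_t-x_t^*\|$, while that of an unsafe round can be linear. The learner should therefore stay on all facets that the minimizer might touch. With one query, this also forces it to take its measurements there.

Online Face Descent keeps an estimate $z_t$ of the minimizer and a set $J$ of facets on which it stays. With $F=F_J$, one round is
$$x_t=\Pi_F(z_t),\qquad y_t=\Pi_{\mathcal X}\big(x_t-\alpha\nabla f_t(x_t)\big),\qquad z_{t+1}=y_t+\beta^2(z_t-x_t).\tag{2}$$
The last term restores part of what the projection onto $F$ removed. Facets are released one at a time, farthest first.

---

**Algorithm 1** Online Face Descent

**Input:** accuracy $h\le h_0$; damping $\beta$; stage length $N$; any initial $z\in\mathcal X$.

1. Begin an *epoch*: set $J=\{j:\operatorname{dist}(z,F_j)\le2h\}$.
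2. Run a *stage*: play $N$ rounds of (2) with $F=F_J$.
3. If $J=\emptyset$ or $\operatorname{dist}(z,F_J)\le h$, end the epoch and go to line 1.
4. Otherwise delete from $J$ an index maximizing $\operatorname{dist}(z,F_j)$, and go to line 2.

---

## 3 THEORETICAL RESULTS

Our first lemma describes how well a minimizer can be located from gradients measured on a set that need not contain it.

**Lemma 1** *Let $0<\gamma\le(1-\rho)/2$ and $\beta=\rho+\gamma$. Run (2) with a fixed nonempty closed convex $F\subseteq\mathcal X$ in rounds $s,\dots,s+n-1$. If $\|x_t^*-u\|\le\Delta$ in these rounds, then*
$$\|z_{s+n}-u\|\le\beta\operatorname{dist}(z_{s+n},F)+\beta^n\|z_s-u\|+2\Delta/\gamma .$$

The proof is in App. B.

*Remark 1.* After a stage with little drift, the uncertainty is about $\beta\operatorname{dist}(z,F_J)$. The farthest facet in $J$ is at distance at least $\sigma\operatorname{dist}(z,F_J)$ from $z$. If $\beta<\sigma$, that facet can be ruled out.

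**Theorem 2** *Suppose $\kappa<\kappa^*$. Let $\gamma=(\sigma-\rho)/2$ and $\beta=\rho+\gamma$, and let $N$ be the least integer with $\beta^N\le\gamma^2\sigma/24$. For $0<h\le h_0$, Algorithm 1 guarantees*
$$\mathrm{Reg}_T^d=O\Big(Th^2+\frac{1+S_T}{h}\Big).$$
*With restarts, it guarantees $O(T^{1/3}(1+S_T)^{2/3})$ without knowledge of $S_T$.*

The proof is in App. C. The next theorem shows that the restriction on $\kappa$ applies to every algorithm.

**Theorem 3** *If $\kappa>\kappa^*$, then $\mathcal R_1(T,S)=\Omega(\sqrt{TS})$, even when all costs are quadratic.*

The proof is in App. D.

*Remark 2.* The adversary slides the minimizer away from $F_J$ along a secret facet in $J$. While the learner stays near $F_J$, the Hessian can be chosen so that the feedback is the same for all these facets. Staying becomes more costly with every round, and leaving means stepping off a facet that may be the secret one. Against a deterministic learner, the worst realization of this adversary is a fixed cost sequence with the same regret bound.

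We compare these theorems with what further queries can achieve.

**Proposition 4** *For every $\kappa$ and every $2\le M\le\infty$, we have $\mathcal R_M(T,S)=\Theta(T^{1/3}S^{2/3})$.*

The proof is in App. E. Since online gradient descent has regret $O(1+C_T)$ and $C_T\le\sqrt{TS_T}$, we obtain the threshold.

**Corollary 5** *On every polytope,*
$$\mathcal R_1(T,S)=\begin{cases}\Theta(T^{1/3}S^{2/3}),&\kappa<\kappa^*,\\ \Theta(T^{1/2}S^{1/2}),&\kappa>\kappa^*.\end{cases}$$
*Thus a second query gains at most a constant factor below $\kappa^*$, and a factor $\Theta((T/S)^{1/6})$ above it.*

*Remark 3.* The two-query algorithm in App. E ignores the gradient at $x_t$. The gain comes entirely from measuring at a point that is not submitted.

## 4 EXAMPLES

We first compute the threshold for two standard domains.

**Lemma 6** *For the cube $[0,1]^d$, $\sigma=1/\sqrt d$, so $\kappa^*=(\sqrt d+1)/(\sqrt d-1)$. For the probability simplex in $\mathbb R^d$ with $d\ge3$, $\sigma=1/(d-1)$, so $\kappa^*=d/(d-2)$. On the simplex, moreover, $\sigma_J\ge((d-1)(d-2))^{-1/2}$ unless $F_J$ is a vertex.*

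The proof is in App. F. On a simplex of large dimension, a condition number barely above one thus makes the second query necessary.

At $\kappa=\kappa^*$, only the vertices of the simplex obstruct Algorithm 1. The learner can leave a vertex by a sequence of doubling steps, where the feedback from each step limits the risk of the next.

**Theorem 7** *On the probability simplex in $\mathbb R^d$, with $d\ge3$ and $\kappa=d/(d-2)$, we have $\mathcal R_1(T,S)=\Theta(T^{2/5}S^{3/5})$.*

The proof is in App. G. Together with Corollary 5 and Lemma 6, this establishes (1).

*Remark 4.* Spending the extra queries on repeated descent steps does not realize their value. Consider the algorithm of [OMMD] with the Euclidean regularizer, any $M$, and a fixed step size $\alpha'\le1/L$. Start it at a point $v$ in the relative interior of a facet with inward unit normal $a$. Let $\delta$ be a small multiple of $\sqrt{S/T}$, and alternate the costs
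$$\tfrac\lambda2\|x-v-\delta a\|^2\qquad\text{and}\qquad\tfrac\lambda2\|x-v\|^2+G\langle a,x-v\rangle .$$
The iterates remain on the segment $[v,v+\delta a]$. Every odd round ends at distance at least $\alpha'\lambda\delta$ from $v$, so every even round costs at least $G\alpha'\lambda\delta$. The regret is $\Omega(\sqrt{TS})$. In particular, the $O(S_T)$ part of Corollary 6 in [OMMD] needs the interior hypothesis of its Corollary 4.

## 5 RELATED WORKS

Dynamic regret goes back to Zinkevich (2003). We discuss the results closest to our question and the sources of our techniques.

### 5.1 DYNAMIC REGRET WITH ONE OR SEVERAL QUERIES

The squared path length bounds of Zhang et al. (2017), [OMMD], and Zhao & Zhang (2021) contain a term in $\sum_t\|\nabla f_t(x_t^*)\|^2$. This sum can be linear in $T$ for boundary minimizers, and balancing it against $S_T$ gives $\sqrt{TS_T}$. Zhao et al. (2018), under a further condition on the drift, and Chang & Shahrampour (2020) obtain one-query bounds with similar gradient terms. Theorem 2 improves on this rate below $\kappa^*$. Theorem 3 shows that no one-query method can do so above $\kappa^*$. We know of no earlier threshold of this kind.

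Baby & Wang (2022) prove a rate $\tilde O(T^{1/3}C_T^{2/3})$ against arbitrary comparator sequences. It involves the unsquared path length and does not imply our bounds.

### 5.2 FACE IDENTIFICATION AND LOCALIZATION

The number $1/\sigma_J$ is the linear regularity constant of the facets in $J$, familiar from error bounds and projection methods (Hoffman, 1952; Bauschke & Borwein, 1996). Treating nearby constraints as active is a standard device in active-set identification (Facchinei et al., 1998; Curtis et al., 2025).

Lemma 1 amounts to averaging balls that contain the minimizer, an idea from Bubeck et al. (2015) and Drusvyatskiy et al. (2018). The resulting update resembles a damped form of error feedback (Stich et al., 2018). Our lower bounds follow the principle of indistinguishable oracle answers of Nemirovsky & Yudin (1983).

## 6 CONCLUSION

On a polytope, the value of a second gradient query is decided by comparing the contraction factor $\rho$ of gradient descent with the regularity constant $\sigma$ of the facets. We obtained matching bounds on both sides of this threshold for every polytope, and at the threshold for the simplex. We have not optimized the constants, which depend on the dimension and on the distance to the threshold. The critical case on other polytopes, non-Euclidean norms, and randomized learners facing oblivious adversaries remain open.

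## REFERENCES

- [OMMD] On the dynamic regret of online multiple mirror descent. Manuscript.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS, 2022.
- H. Bauschke and J. Borwein. On projection algorithms for solving convex feasibility problems. SIAM Review, 1996.
- A. Bernstein, E. Dall'Anese, and A. Simonetto. Online primal-dual methods with measurement feedback for time-varying convex optimization. arXiv:1804.05159, 2018.
- S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. Preprint, 2015.
- T.-J. Chang and S. Shahrampour. Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems. arXiv:2006.03912, 2020.
- F. Curtis, D. Robinson, and L. Zebiane. Active-set identification in noisy and stochastic optimization. arXiv:2509.00888, 2025.
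- D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. SIAM J. Optim., 2018.
- F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. SIAM J. Optim., 1998.
- A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.
- A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. CDC, 2016.
- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. NeurIPS, 2017.
- P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. L4DC, 2021.
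- Y. Zhao, E. Zhu, X. Liu, and J. Yin. Dynamic online gradient descent with improved query complexity: A theoretical revisit. arXiv:1812.10186, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A ADDITIONAL DEFINITIONS AND STANDARD FACTS

Let $a_j$ be the inward unit normal of $F_j$. Let $s_j$ be the affine function with gradient $a_j$ that vanishes on $F_j$. Write $\ell_t=f_t(x_t)-f_t(x_t^*)$ and $\delta_t=\|x_t^*-x_{t-1}^*\|$.

*Contraction.* The map $x\mapsto x-\alpha\nabla f_t(x)$ is $\rho$-Lipschitz, and its composition with $\Pi_{\mathcal X}$ fixes $x_t^*$. Hence
$$\|\Pi_{\mathcal X}(x-\alpha\nabla f_t(x))-x_t^*\|\le\rho\|x-x_t^*\|.\tag{3}$$

*Regret of one round.* Smoothness and the boundedness of $\mathcal X$ give
$$\ell_t\le\langle\nabla f_t(x_t^*),x_t-x_t^*\rangle+\tfrac L2\|x_t-x_t^*\|^2=O(\|x_t-x_t^*\|).\tag{4}$$
By the optimality conditions, $\nabla f_t(x_t^*)$ is a combination of the normals of the facets containing $x_t^*$. So the inner product in (4) vanishes in a safe round.

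*Hoffman's bound.* For a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point (Hoffman, 1952). Each constraint defining $F_J$ is violated at $p$ by at most $\max_{j\in J}\operatorname{dist}(p,F_j)$, so $\sigma_J>0$. Also, when $F_J\ne\emptyset$,
$$\frac1{|J|}\sum_{j\in J}s_j(x)=\Omega(\operatorname{dist}(x,F_J))\qquad\text{for }x\in\mathcal X.\tag{5}$$

We have $\sigma_J\le1$ because $F_J\subseteq F_j$. The constant $h_0$ exists because, when $F_J=\emptyset$, the function $\max_{j\in J}\operatorname{dist}(\cdot,F_j)$ is continuous, positive and coercive.

*Stable recursions.* Suppose nonnegative sequences satisfy $w_{k+1}\le\theta w_k+b_k$ with a constant $\theta<1$. The triangle inequality in $\ell^2$ gives
$$\sum_k w_k^2=O\Big(w_1^2+\sum_kb_k^2\Big).\tag{6}$$

In the upper bounds we set $f_t=f_T$ for $t>T$, so that the last epoch can continue. This changes neither $C_T$ nor $S_T$.

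## B PROOF OF LEMMA 1

Write $x,y,z,z'$ for $x_t,y_t,z_t,z_{t+1}$. The update (2) satisfies
$$\|z'-u\|^2-\beta^2\big(\|z'-x\|^2-\|z'-z\|^2\big)=\|y-u\|^2-\beta^2\|x-u\|^2+\beta^2\big(\|z-u\|^2-\beta^2\|z-x\|^2\big).$$
Indeed, after translating to $x=0$, both sides equal $\|y\|^2+\beta^2(1-\beta^2)\|z\|^2-2\langle z',u\rangle+\|u\|^2$.

The function $\operatorname{dist}(\cdot,F)^2$ is convex, with gradient $2(z-x)$ at $z$. Therefore
$$\operatorname{dist}(z',F)^2\ge\|z-x\|^2+2\langle z-x,z'-z\rangle=\|z'-x\|^2-\|z'-z\|^2 .$$
For $V(z)=\|z-u\|^2-\beta^2\operatorname{dist}(z,F)^2$, the last two displays give
$$V(z')\le\beta^2V(z)+\|y-u\|^2-\beta^2\|x-u\|^2 .$$
By (3), $\|y-u\|\le\rho\|x-u\|+2\Delta$. Moreover,
$$\max_{a\ge0}\big\{(\rho a+2\Delta)^2-\beta^2a^2\big\}=\frac{4\Delta^2\beta^2}{\beta^2-\rho^2}\le\frac{4\Delta^2}\gamma .$$
Iterating and using $1-\beta^2\ge\gamma$, we obtain
$$V(z_{s+n})\le\beta^{2n}\|z_s-u\|^2+4\Delta^2/\gamma^2.$$
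Rearranging and taking square roots proves the lemma. □

## C PROOF OF THEOREM 2

### C.1 KEY LEMMA

The following lemma analyzes the stages of one epoch. It is used again in App. G.

**Lemma 8** *Let $\gamma,\beta$ be as in Lemma 1, let $K\ge1$, and let $\beta^N\le\gamma^2/(8K)$. Run lines 2–4 of Algorithm 1 from $(z,J)$, where $F_J\ne\emptyset$, until the epoch ends. Suppose that $u\in\mathcal X$ and $w,\Delta\ge0$ satisfy*
$$\|z-u\|\le Kh+w,\qquad\operatorname{dist}(u,F_J)\le Kh+w,$$
*and that $\|x_t^*-u\|\le\Delta$ throughout. Then, treating $\gamma$ and $K$ as constants:*

*(a) In every round, $\|x_t-x_t^*\|=O(h+w+\Delta)$.*

*(b) The final estimate satisfies $\|z-u\|\le h+w/4+3\Delta/\gamma^2$.*

*(c) Suppose also that $w,\Delta\le\gamma^2h/8$ and that $\sigma_{J'}\ge\beta+\gamma$ for all nonempty $J'\subseteq J$. Then every deleted facet is at distance greater than $\Delta$ from $u$.*

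*Proof.* Put $D=Kh+w$ and $B=(2/\gamma)(D+2\Delta/\gamma)$. The face only grows, so $\operatorname{dist}(z,F_J)\le\|z-u\|+D$ at all times. Consider a stage that starts at $z^\circ$. Since $1-\beta\ge\gamma$, Lemma 1 shows that after $n$ rounds
$$\|z-u\|\le B/2+(\beta^n/\gamma)\|z^\circ-u\| .$$
As $\beta^N/\gamma\le1/2$, every stage starts within $B$ of $u$, by induction. Hence $\|z_t-u\|\le2B/\gamma$ always. Part (a) follows from $\|x_t-u\|\le2\|z_t-u\|+D$.

At the end of any stage, Lemma 1 and the bound on $\beta^N$ now give
$$\|z-u\|\le\beta\operatorname{dist}(z,F_J)+\xi,\qquad\xi=\frac{\gamma(h+w)}4+\frac{3\Delta}\gamma.\tag{7}$$
If the epoch ends with $\operatorname{dist}(z,F_J)\le h$, then $\|z-u\|\le\beta h+\xi$. If it ends with $J=\emptyset$, then $\operatorname{dist}(z,F_J)\le\|z-u\|$, so $\|z-u\|\le\xi/\gamma$. Both bounds imply (b).

When $j$ is deleted, $\operatorname{dist}(z,F_J)>h$. Under the hypotheses of (c), we also have $\operatorname{dist}(z,F_j)\ge(\beta+\gamma)\operatorname{dist}(z,F_J)$. By (7), $\operatorname{dist}(u,F_j)>\gamma h-\xi$. Since $\gamma\le1/2$,
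$$\xi+\Delta\le\gamma h\big(\tfrac14+\tfrac1{128}+\tfrac38+\tfrac1{16}\big)<\gamma h .$$
This proves (c). □

### C.2 PROOF OF THE THEOREM

Let epoch $k$ begin in round $t_k$, and let $\Delta_k$ be the path length of the minimizers from round $t_k$ to round $t_{k+1}$. Define
$$w_1=\operatorname{diam}\mathcal X,\qquad w_{k+1}=w_k/4+4\Delta_k/\gamma^2.\tag{8}$$
We claim that
$$\|z_{t_k}-x_{t_k}^*\|\le h+w_k.\tag{9}$$
This holds for $k=1$. Assume it for $k$. Line 1 ensures $\operatorname{dist}(z_{t_k},F_J)\le2h/\sigma$ if $J\ne\emptyset$, while $x_{t_k}^*\in F_J$ if $J=\emptyset$. So Lemma 8 applies with $u=x_{t_k}^*$, $K=3/\sigma$, $w=w_k$ and $\Delta=\Delta_k$. Part (b) gives (9) for $k+1$.

An epoch has at most $(m+1)N$ rounds. By Cauchy–Schwarz and (6),
$$\sum_k(w_k+\Delta_k)^2=O(1+S_T).\tag{10}$$

Call epoch $k$ *calm* if $w_k+\Delta_k\le\gamma^2h/8$. In a calm epoch, each facet omitted in line 1 is at distance more than $h-w_k>\Delta_k$ from $u$. Each facet deleted later is at distance more than $\Delta_k$ from $u$, by (c). Thus every facet containing $x_t^*$ belongs to the current $J$, and every round is safe. By (a) and (4), each round costs $O(h^2)$.

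In any other epoch, $h=O(w_k+\Delta_k)$. By (a) and (4), each round costs
$$O(h+w_k+\Delta_k)=O\big((w_k+\Delta_k)^2/h\big).$$
Summing with (10) proves the first claim. Let $C$ be its implied constant.

For the second claim, the learner computes
$$\hat\ell_t=\max_{x\in\mathcal X}\Big\{\langle\nabla f_t(x_t),x_t-x\rangle-\tfrac\lambda2\|x-x_t\|^2\Big\}.$$
Strong convexity gives $\ell_t\le\hat\ell_t$. Smoothness, applied at $x_t+(x-x_t)/\kappa$, gives $\hat\ell_t\le\kappa\ell_t$.

Start with $h=h_0T^{-1/3}$. While $h<h_0$, restart with accuracy $\min(2h,h_0)$ as soon as the sum of $\hat\ell_t$ in the current run exceeds $2\kappa CTh^2$. By the first claim, a restart implies $Th^3<1+S_T$. Each run has regret $O(Th^2)$, since its last round costs $O(1)$ and the bound is trivial for $h=h_0$. The geometric sum over runs is $O(T^{1/3}(1+S_T)^{2/3})$. □

## D PROOF OF THEOREM 3

### D.1 KEY LEMMAS

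**Lemma 9** *Let $\mu=2\lambda L/(\lambda+L)$. Suppose $u\in\mathcal X$, $x\ne p$, and $\|u-p\|\le\rho\|x-p\|$. Then there is an admissible quadratic cost $f$ with $\nabla f(u)=0$, $f(x)=0$ and $\nabla f(x)=\mu(x-p)$.*

*Proof.* A scalar multiple of a reflection, or of the identity, gives a symmetric $E$ with $\|E\|\le\rho$ and $E(x-p)=p-u$. The matrix $H=\mu(I+E)^{-1}$ has eigenvalues in $[\mu/(1+\rho),\mu/(1-\rho)]=[\lambda,L]$, and $H(x-u)=\mu(x-p)$. Take the quadratic with Hessian $H$ and center $u$, and subtract its value at $x$. □

Fix $J$ with $F_J\ne\emptyset$, and $p\notin F_J$, such that
$$r:=\max_{j\in J}\operatorname{dist}(p,F_j)\le\rho\operatorname{dist}(p,F_J).$$
Note that $r>0$. Translate so that $\Pi_{F_J}(p)=0$. Then $\operatorname{dist}(\theta p,F_J)=\theta\|p\|$ for all $\theta\ge0$. Put $u^j=\Pi_{F_j}(p)$ and $g=\|p\|-r/\rho\ge0$.

Take an integer $n\ge1$ and numbers $\eta>0$, $\varepsilon\ge0$ with $\varepsilon+n\eta\le1$. Assume that $\varepsilon=0$ or $p\in\mathcal X$. For $0\le i\le n$, set
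$$p_i=(\varepsilon+i\eta)p,\qquad u_i^j=\varepsilon p+i\eta u^j .$$
Then $u_i^j\in\mathcal X$ by convexity, and $\|u_i^j-p_i\|\le i\eta r$.

A *cycle* of the adversary begins by drawing $j\in J$ uniformly. In steps $i=1,\dots,n$, it responds to the decision $x_t$ as follows.

- If $\|x_t-p_i\|\ge i\eta r/\rho$, it plays the cost of Lemma 9 for the triple $(u_i^j,x_t,p_i)$.
- Otherwise it *attacks* with $\frac\lambda2\|x-i\eta u^j\|^2+Gs_j(x)$ and skips the remaining steps. This cost is admissible, with minimizer $i\eta u^j\in F_j$.

If the last step taken was $i$, the cycle ends with $i$ further rounds. Their costs are $\frac\lambda2\|x-u\|^2$ for $u=u_{i-1}^j,\dots,u_0^j$. The final minimizer $u_0^j=\varepsilon p$ does not depend on $j$.

**Lemma 10** *Condition on the random seed of a one-query learner and on the history before a cycle. Whether and when the attack occurs is then determined. The expected regret of the cycle is $\Omega(\varepsilon+i\eta g)$ if it attacks at step $i$, and $\Omega(n^3\eta^2)$ if it does not attack.*

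*Proof.* Before an attack, the feedback is the value $0$ and the gradient $\mu(x_t-p_i)$. Neither depends on $j$. Hence the decisions up to and including the attack round do not depend on $j$.

At an attack,
$$\operatorname{dist}(x_t,F_J)\ge(\varepsilon+i\eta)\|p\|-i\eta r/\rho=\varepsilon\|p\|+i\eta g,$$
and $\ell_t\ge Gs_j(x_t)$. Averaging over $j$ and using (5) gives the first bound.

In a step without attack, $\|x_t-u_i^j\|\ge i\eta r(1/\rho-1)$, so $\ell_t=\Omega(i^2\eta^2)$. Summing over $i\le n$ gives the second bound. □

### D.2 PROOF OF THE THEOREM

Since $\rho>\sigma$, we can choose $J$ and $p$ with $g>0$. Take
$$\varepsilon=0,\qquad\eta=\frac{\sqrt{S/T}}{\max(1,\operatorname{diam}\mathcal X)},\qquad n=\lfloor\eta^{-1/2}\rfloor .$$
Start new cycles while at least $2n$ rounds remain, and then repeat the last cost. Every move of the minimizer has length at most $\eta\operatorname{diam}\mathcal X$, so $S_T\le S$.

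Because $n^2\eta\ge1/4$, Lemma 10 shows that each cycle has conditional expected regret $\Omega(\eta)$ times its length. The cycles occupy more than $T-2n$ rounds, and $n=O(T^{1/4})$. The expected regret is therefore $\Omega(T\eta)=\Omega(\sqrt{TS})$. □

## E PROOF OF PROPOSITION 4

Let $h=c(S/T)^{1/3}$ for a small constant $c>0$.

*Upper bound.* Use the second query to run $z_{t+1}=\Pi_{\mathcal X}(z_t-\alpha\nabla f_t(z_t))$. Submit $x_t=\Pi_{F_J}(z_t)$, where $J=\{j:\operatorname{dist}(z_t,F_j)\le h\}$.

By (3), the errors $\zeta_t=\|z_t-x_t^*\|$ obey $\zeta_{t+1}\le\rho\zeta_t+\delta_{t+1}$. So $\sum_t\zeta_t^2=O(1+S_T)$ by (6). Also $\|x_t-x_t^*\|\le\zeta_t+h/\sigma$. A round with $\zeta_t\le h$ is safe and costs $O(h^2)$. Any other round costs $O(\zeta_t)=O(\zeta_t^2/h)$. The total is $O(Th^2+S/h)=O(T^{1/3}S^{2/3})$.

*Lower bound.* Fix $v$ in the relative interior of $F_1$, so that $v+ha_1\in\mathcal X$. The default cost is $\frac\lambda2\|x-v-ha_1\|^2$. On the first $\lfloor S/(2h^2)\rfloor$ occasions when $s_1(x_t)>h/2$, play $\frac\lambda2\|x-v\|^2+Gs_1(x)$ instead. Then $S_T\le S$.

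Each such occasion costs the learner at least $Gh/2$. If all are used, the regret is $\Omega(S/h)$. Otherwise every round costs at least $\min(Gh/2,\lambda h^2/8)$, and the regret is $\Omega(Th^2)$. Both bounds are $\Omega(T^{1/3}S^{2/3})$, whatever the learner observes. □

## F PROOF OF LEMMA 6

For the upper bounds on $\sigma$, let $F_J$ be a vertex and let $p$ be the center. The ratio in Definition 2 is then the inradius divided by the circumradius. This equals $1/\sqrt d$ for the cube and $1/(d-1)$ for the simplex.

For the lower bounds, take any $J$ and $p\notin F_J$. Put $x=\Pi_{F_J}(p)$ and $r=\max_{j\in J}\operatorname{dist}(p,F_j)$, and let $I\supseteq J$ index the facets containing $x$. The optimality conditions give $p-x=\sum_{i\in I}c_ia_i$, with $c_i\le0$ for $i\notin J$. We have $|s_i(p)|\le r$ for $i\in J$, and $s_i(p)\ge-\operatorname{dist}(p,\mathcal X)\ge-r$ for all $i$. Thus
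$$\|p-x\|^2=\sum_{i\in I}c_is_i(p)\le r\|c\|_1.\tag{11}$$

On the cube, the vectors $a_i$, $i\in I$, are orthonormal. So $\|c\|_1\le\sqrt d\,\|p-x\|$, and (11) gives $r\ge\|p-x\|/\sqrt d$.

On the simplex, $|I|\le d-1$ and distinct normals have inner product $-1/(d-1)$. Therefore
$$(d-1)\|p-x\|^2=d\|c\|_2^2-\Big(\sum_ic_i\Big)^2\ge\frac{\|c\|_1^2}{d-1}.\tag{12}$$
With (11), this gives $r\ge\|p-x\|/(d-1)$.

Finally, suppose that $F_J$ is not a vertex, so $|J|\le d-2$. If no $c_i$ is positive, then $x=\Pi_{\mathcal X}(p)$ and $r\ge\|p-x\|$. Otherwise at most $d-2$ coefficients are positive and at most $d-2$ are negative. Let $P$ and $Q$ be the sums of the absolute values in these two groups. The middle expression in (12) is at least
$$\frac{d(P^2+Q^2)}{d-2}-(P-Q)^2=\frac{2(P^2+Q^2)}{d-2}+2PQ\ge\frac{\|c\|_1^2}{d-2}.$$
Now (11) gives $r\ge\|p-x\|/\sqrt{(d-1)(d-2)}$. □

## G PROOF OF THEOREM 7

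Throughout this section, $\rho=\sigma=1/(d-1)\le1/2$.

### G.1 LOWER BOUND

Use the cycles of App. D.1, with $F_J$ a vertex and $p$ the center of the simplex. Then $g=0$. For a small constant $c>0$, take
$$\eta=c\sqrt{S/T},\qquad\varepsilon=\eta^{4/5},\qquad n=\lfloor\eta^{-2/5}\rfloor .$$
Pad each cycle to $2n$ rounds by repeating its last cost. Play $\lfloor T/(2n)\rfloor$ cycles, and repeat the last cost in any remaining rounds.

Within a cycle, at most two moves have length $O(\varepsilon)$ and the others have length $O(\eta)$. Since $\varepsilon^2\le2n\eta^2$, we get $S_T=O(T\eta^2)$, which is at most $S$ for small $c$. By Lemma 10, each cycle has expected regret $\Omega(\min(\varepsilon,n^3\eta^2))=\Omega(\eta^{4/5})$. The total is $\Omega(T\eta^{6/5})=\Omega(T^{2/5}S^{3/5})$.

### G.2 THE ALGORITHM AND A KEY LEMMA

Set
$$\gamma=\tfrac12\big(((d-1)(d-2))^{-1/2}-\rho\big),\qquad\beta=\rho+\gamma,\qquad K=24/\rho .$$
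Note that $0<\gamma<\rho$ and $\gamma\le(1-\rho)/2$. Let $N$ be the least integer with $\beta^N\le\gamma^2/(8K)$. Take $h\le h_0$ with $(K+1)h<1$, and let $\varepsilon=2^{-q}h$ for an integer $q\ge0$.

Run Algorithm 1, with one change when line 1 produces a vertex $F_J=\{v\}$. We call such an epoch a *vertex epoch*. For $j\in J$, let $e_j$ be the unit direction of the edge from $v$ that leaves $F_j$. This edge lies on all other facets in $J$. After each round below, compute $y_t$ from $x_t$ as in (2), and set
$$p_t=x_t+\frac{y_t-x_t}{1-\rho^2},\qquad j_t\in\operatorname*{argmax}_{j\in J}\operatorname{dist}(p_t,F_j).$$

1. *Wait.* Submit $v$ up to and including the first round $\tau$ with $\|y_\tau-v\|\ge Kh/2$.
2. *Probe.* In the next $q+1$ rounds, submit $x_t=v+b\,e_{j_{t-1}}$ with $b=\varepsilon,2\varepsilon,\dots,h$.
3. *Resume.* Delete the last $j_t$ from $J$, set $z=v$, and continue from line 2 of Algorithm 1.

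**Lemma 11** *In a probe of length $b$, if $\|x_t^*-v\|\ge13b$, then $\operatorname{dist}(x_t^*,F_{j_t})\ge\rho b/4$.*

*Proof.* Drop the index $t$ and write $x=v+be$. Squaring (3) and completing the square gives $\|x^*-p\|\le\rho\|p-x\|$. Also by (3), $\|y-x\|\ge(1-\rho)\|x-x^*\|\ge6b$.

Distinct edge directions at $v$ have inner product $1/2$, and $y-v$ is a nonnegative combination of them. So $\langle e,y-v\rangle\ge\|y-v\|/2$, and
$$\langle e,y-x\rangle\ge\tfrac12\|y-x\|-\tfrac32b\ge\tfrac14\|y-x\| .$$
Since $p-x$ is a positive multiple of $y-x$, it follows that $\|p-v\|\ge\|p-x\|+b/4$.

By Definition 2 and $\sigma=\rho$, we have $\operatorname{dist}(p,F_j)\ge\rho\|p-v\|$. Hence
$$\operatorname{dist}(x^*,F_j)\ge\rho\|p-v\|-\rho\|p-x\|\ge\rho b/4 .\qquad\square$$

### G.3 UPPER BOUND

We prove that
$$\mathrm{Reg}_T^d=O\Big(Th^2+\frac{1+S_T}\varepsilon+\frac{\varepsilon C_T}h\Big).\tag{13}$$
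Keep the notation of App. C.2, including (8) and the definition of a calm epoch. In a vertex epoch, however, let $\Delta_k$ be the path length from round $\max(t_k,\tau-1)$ to round $t_{k+1}$.

By Lemma 6, $\sigma_{J'}\ge\beta+\gamma$ whenever $F_{J'}$ is not a vertex. So the argument of App. C.2 applies to all other epochs, with the present $K$. Consider a vertex epoch at whose start (9) holds.

*Waiting rounds.* By (9) and line 1,
$$\|x_{t_k}^*-v\|\le3h/\rho+w_k.\tag{14}$$
When $x_t=v$, inequality (3) gives $\frac12\|x_t^*-v\|\le\|y_t-v\|\le\frac32\|x_t^*-v\|$. Before round $\tau$, therefore, $\|x_t^*-v\|\le Kh$. The only facet missing $v$ is at distance more than $1$ from $v$. These rounds are thus safe and cost $O(h^2)$ each. This also covers a final wait that never ends.

*The invariant.* Put $u=x_\tau^*$. The preceding bounds give
$$8h/\rho\le\|u-v\|\le Kh+w_k+\Delta_k.\tag{15}$$
Lemma 8 applies to the resumed stages with $w=w_k+\Delta_k$ and $\Delta=\Delta_k$. By part (b),
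$$\|z_{t_{k+1}}-x_{t_{k+1}}^*\|\le h+\frac{w_k+\Delta_k}4+\frac{3\Delta_k}{\gamma^2}+\Delta_k\le h+w_{k+1}.$$
So (9) holds for all epochs. From round $\tau$ on, the epoch has $O(q+1)$ rounds. By (15) and Lemma 8(a), each satisfies $\|x_t-x_t^*\|=O(h+w_k+\Delta_k)$.

*Epochs that are not calm.* Cauchy–Schwarz and (6) now give
$$\sum_k(w_k+\Delta_k)^2=O\big((q+1)(1+S_T)\big).$$
Apart from rounds before $\tau$, such an epoch costs $O((q+1)(w_k+\Delta_k)^2/h)$. Since $(q+1)^2=O(2^q)$, these costs sum to $O((1+S_T)/\varepsilon)$.

*Calm vertex epochs.* By (15), every minimizer from round $\tau$ on is at distance between $13h$ and $(K+1)h$ from $v$. So none lies on the facet opposite $v$, round $\tau$ is safe, and Lemma 11 applies to every probe.

The facet deleted after the probes is at distance at least $\rho h/4>\Delta_k$ from the minimizer of the last probe. It therefore contains no later minimizer of the epoch. Together with Lemma 8(c), this shows that all resumed rounds are safe and cost $O(h^2)$ each.

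A probe of length $b$ is safe unless $x_t^*\in F_{j_{t-1}}$. Even then, $v$ lies on every facet containing $x_t^*$. The linear term in (4) thus equals $\langle\nabla f_t(x_t^*),x_t-v\rangle$, and $\ell_t\le Gb+O(h^2)$. It remains to sum the terms $Gb$.

- Suppose an unsafe probe is not the first of its epoch. Lemma 11, applied to the previous probe, gives $\delta_t\ge\rho b/8$. Hence $Gb=O(\delta_t^2/\varepsilon)$, and these terms sum to $O(S_T/\varepsilon)$.
- The first probe contributes at most $G\varepsilon$. By (14) and (15), the minimizer travels at least $h$ between rounds $t_k$ and $\tau$. So there are at most $C_T/h$ such probes.

This proves (13). For a small constant $c>0$, take $h=c(S/T)^{3/10}$, and choose $q$ so that $\varepsilon$ is within a factor of two of $c(S/T)^{2/5}$. Since $C_T\le\sqrt{TS}$, each term of (13) is $O(T^{2/5}S^{3/5})$. □
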